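\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fU}{\mathfrak U}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Risk-sensitive games over long horizons]{Risk-Sensitive Stochastic Differential Games over Long Horizons: Failure of the Eigenvalue Limit under Unequal Risk Aversion}
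\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the finite horizon and the ergodic equilibria of two-player risk-sensitive stochastic differential games on the real line. The games have additive noise, a linear restoring drift, and smooth bounded data that are additive in the actions. If the players have the same cost and the same risk parameter, the equilibrium cost for horizon $T$ is $\lambda T+O(1)$, where $\lambda$ is the principal eigenvalue. For any two distinct positive risk parameters we construct an open set of games, containing games with a common cost, in which this fails. In these games the stationary ergodic equilibrium and all finite horizon equilibria are unique, yet the equilibrium costs per unit time stay away from the eigenvalues. For a Baire generic game in the set they have no limit. Every curve with velocity in a fixed disc is, up to a bounded error, the equilibrium cost for a dense subset of the set. These facts follow from a realization theorem: backward induction in such games can approximate, in the $C^1$ sense, the time-one map of any smooth flow on a compact trapping region of any finite dimension.
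\end{abstract}

\maketitle

\section{Introduction}
We ask whether the ergodic equilibria of a nonzero-sum risk-sensitive stochastic differential game describe the same game played over a long finite horizon. For a single controller the answer is positive under suitable stability conditions. The optimal cost grows like $\lambda T$, where $\lambda$ is the principal eigenvalue of the Hamilton--Jacobi--Bellman (HJB) operator; see \cite{AB,FM,IS,Na}. This is the main reason for using the ergodic criterion.

For nonzero-sum games, stationary ergodic equilibria were constructed by Borkar and Ghosh \cite{BG} in the risk-neutral case. Ghosh, Kumar, Pal and Pradhan \cite{GKPP} treated the risk-sensitive case, building on \cite{ABS}. They assume a Foster--Lyapunov condition and an additive drift, additive cost (ADAC) structure. They prove that stationary Nash equilibria exist and identify them with the principal solutions of a coupled eigenvalue problem, with one eigenvalue $\lambda_i$ for each player. Existence and uniqueness for other criteria are studied in \cite{EH} and, recently, in \cite{HSW,Wa}. It is natural to expect that the finite horizon equilibrium costs grow like $\lambda_iT$, at least when all the equilibria concerned are unique.

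Difficulties with long horizons are known in other models. These include stochastic games with absorbing states \cite{So}, equilibrium payoff sets of discounted stochastic games \cite{RZ}, coupled Riccati equations with several stationary solutions \cite{WSE}, and non-monotone mean field games \cite{Ci,Ma}. Complicated state dynamics occur in deterministic duopolies \cite{DM}. We know of no earlier example in which the state is a nondegenerate diffusion, stable under all strategies, and both the stationary and the finite horizon equilibria are unique.

In this paper we show that the expectation fails under all the hypotheses of \cite{GKPP}. It fails with a one-dimensional state, with no terminal cost, and for two players who pay the same running cost and differ only in their risk parameters $\theta_1,\theta_2>0$. For the class of smooth ADAC games defined in Section 2, the results are as follows.
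\begin{itemize}
\item \emph{Equal risk parameters} (Theorem~\ref{T:equal}). If $\theta_1=\theta_2$ and the cost is common, every finite horizon equilibrium costs $\lambda T+O(1)$. This reduces to the single controller case and is included for comparison.
\item \emph{Realization of flows} (Theorem~\ref{T:real}). Let $\theta_1\ne\theta_2$. Take any smooth vector field on a compact smooth domain in $\R^n$ that points inward on the boundary. There is a common-cost game in which backward induction reproduces its time-one map, up to $n$ neutral angles and a prescribed $C^1$ error. The stationary equilibrium and the finite horizon equilibria of this game are unique.
\item \emph{Failure of the eigenvalue limit} (Theorem~\ref{T:main}). Let $\theta_1\ne\theta_2$. There is an open set of games with these uniqueness properties in which both players do strictly better over long horizons than the eigenvalues predict. For a Baire generic game in this set the costs per unit time diverge. Any curve with velocity in a fixed disc is the equilibrium cost, up to $O(1)$, for a dense subset. All of this also holds within the class of common-cost games.
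\end{itemize}

The idea of realizing vector fields on the neutral modes of a parabolic operator, through an algebraic independence property of the modes, comes from the work of Fiedler and Pol\'a\v cik \cite{FP} and Pol\'a\v cik \cite{Po}; see also \cite{PR,Va}. Those constructions use nonlocal terms, higher space dimension or freely chosen reaction terms, and none of these is available here. Our linearized HJB system is a scalar diffusion operator with a \emph{complex} drift, a viscous form of the loss of hyperbolicity found by Bressan and Shen \cite{BS}. We place its eigenvalues by Darboux transformations \cite{Cr}. We then show that rapidly oscillating common costs, evaluated with unequal risk aversion, generate the required coupling. The last step uses the familiar divergence of time averages in hyperbolic dynamics \cite{Ru}.

Section 2 describes the problem. Section 3 relates equilibria to the coupled HJB equations. Section 4 treats the eigenvalue problem with complex drift. The realization theorem is proved in Section 5 and applied in Section 6. The Appendix contains the parabolic estimates.

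\section{Problem Description}
Fix $\theta_1,\theta_2>0$. Both players have the action set $U=[-\pi/2,\pi/2]$. A function of $(x,u)=(x,u_1,u_2)\in\R\times U^2$ is \emph{additive} if it is the sum of a function of $(x,u_1)$ and a function of $(x,u_2)$, both smooth and bounded with all their derivatives. A \emph{game} is a triple $G=(b,c_1,c_2)$ of real additive functions. With uniform convergence of each derivative, the games form a Fr\'echet space $\fG$. The \emph{common-cost} games, those with $c_1=c_2$, form a closed subspace $\fC$.

An admissible strategy is a nonanticipative functional of the state with values in the probability measures on $U$. Coefficients are averaged with respect to these measures. Under a pair $v=(v_1,v_2)$ the state solves
\begin{equation}\label{state}
dX=\bigl(-X+b(X,v)\bigr)\,dt+\sqrt2\,dB,\qquad X(0)=x .
\end{equation}
By Girsanov's theorem there is a unique weak solution, and on a finite time interval its laws under different pairs are equivalent. We identify strategies that agree almost everywhere.

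\subsection{Finite horizon and ergodic cost criteria}
For horizon $T$, Player $i$ minimizes
\[
J_i(T,x,v)=\frac1{\theta_i}\log\E^v_x\exp\Bigl(\theta_i\int_0^Tc_i(X,v)\,dt\Bigr).
\]
The ergodic cost is $\limsup_{T\to\infty}J_i(T,x,v)/T$. Nash equilibria are always understood with respect to all admissible deviations. A \emph{stationary equilibrium} is a pair of stationary Markov strategies that is a Nash equilibrium for the ergodic cost at every $x$. When the game with horizon $T$ has a unique equilibrium, we write $J(T,x)\in\R^2$ for its cost.

Adding a constant to $c_i$ does not change the equilibria. After this is done to make $r_i=\theta_ic_i$ nonnegative, every game satisfies Assumptions 1, 2(i) and 3 of \cite{GKPP}, with Lyapunov function $(1+x^2)^k$ for large $k$.

\subsection{The coupled HJB equations}
By additivity, the minimizers of
\begin{equation}\label{ham}
u_j\mapsto b(x,u)\,p+c_j(x,u)
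\end{equation}
do not depend on the other player's action. A game is \emph{$R$-regular} if there is $\kappa>0$ with the following property. For $j=1,2$, $x\in\R$ and $|p|\le R$, the function \eqref{ham} has a minimizer $\hat u_j(x,p)$ at distance at least $\kappa$ from $\partial U$, and it exceeds its minimum by at least $\kappa|u_j-\hat u_j(x,p)|^2$. By the implicit function theorem this is an open condition, and $\hat u_j$ is smooth and depends continuously on the game, with all its derivatives.

Let $\cA=\partial_x^2-x\partial_x$, and let a prime denote $\partial_x$. With $t$ the time left to play, the HJB equations are
\begin{equation}\label{HJB}
\partial_tW_i=\cA W_i+\theta_i(W_i')^2+b(x,\hat u)W_i'+c_i(x,\hat u),\qquad \hat u_j=\hat u_j(x,W_j').
\end{equation}
They are a special case of the system
\begin{equation}\label{gen}
\partial_tw=\cA w+F(x,w'),\qquad w=(w_1,w_2).
\end{equation}
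We always assume that $F(x,p)$ is locally Lipschitz, that it is Lipschitz in $p$ on bounded sets uniformly in $x$, and that for some constants $\vartheta_i$, $K$,
\begin{equation}\label{struct}
|F_i(x,p)-\vartheta_ip_i^2|\le K(1+|p_i|),\qquad 0\le\vartheta_i\le K .
\end{equation}
We identify $\R^2$ with $\C$. Let $\X$ be the space of bounded continuous maps $\R\to\C$, with the supremum norm $\|\cdot\|$. By Lemma~\ref{L:evol}, \eqref{gen} defines a semiflow $\cT_t:w'(0)\mapsto w'(t)$ on $\X$. A \emph{stationary pair} of \eqref{gen} is a solution $(p,\lambda)\in\X\times\R^2$ of
\begin{equation}\label{stat}
p'-xp+F(x,p)=\lambda .
\end{equation}
For such a pair $\cT_tp=p$. In the case of \eqref{HJB}, equation \eqref{stat} is the eigenvalue problem of \cite{GKPP} for the functions $\psi_i=\exp(\theta_i\int_0^xp_i)$.

The mechanism behind the construction is the following. Suppose the cost is common. When Player 2 adjusts an optimal action, the first order effect on Player 1 is the change in drift times $W_1'-W_2'$. The reverse effect carries the factor $W_2'-W_1'$. The two cross terms thus have opposite signs, and they act on $W_1+\ii W_2$ like an imaginary drift. They vanish if $\theta_1=\theta_2$, because then $W_1=W_2$.

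\section{Nash equilibria and the coupled HJB equations}
We first show that \eqref{HJB} accounts for all finite horizon equilibria, including path-dependent ones. We use backward equations, as in \cite{EH}.

\begin{theorem}\label{T:finite}
Let the game be $R$-regular. Suppose that \eqref{HJB} has a solution with $W(0,\cdot)=0$ and $|W_i'|\le R$. Then for every $T$ and $x$ the game with horizon $T$ has exactly one Nash equilibrium in admissible strategies, and $J(T,x)=W(T,x)$.
\end{theorem}

\begin{proof}
For an admissible pair $v$ define the bounded process
\[
V_i(t)=\theta_i^{-1}\log\E^v\Bigl[\exp\Bigl(\theta_i\int_t^Tc_i(X,v)\,dr\Bigr)\Bigm|X(r),\,r\le t\Bigr].
\]
The martingale representation property is preserved by a Girsanov transformation, so
\[
dV_i=-\bigl(c_i(X,v)+\theta_iZ_i^2\bigr)dt+\sqrt2\,Z_i\,dB
\]
for some nonanticipative $Z_i$. Put $H_i(u)=b(X,u)Z_i+c_i(X,u)$. Under another pair $\tilde v$, the bounded process
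\[
\exp\Bigl(\theta_iV_i(t)+\theta_i\int_0^tc_i(X,\tilde v)\,dr\Bigr)
\]
has drift equal to itself times $\theta_i(H_i(\tilde v)-H_i(v))$. Its initial value is $e^{\theta_iJ_i(T,x,v)}$ and its terminal mean is $e^{\theta_iJ_i(T,x,\tilde v)}$. We may take for $\tilde v_i$ a measurable minimizer of $H_i$, and the laws are equivalent. Therefore
\begin{equation}\label{crit}
v\text{ is a Nash equilibrium}\iff\text{each $v_i$ is a.e.\ carried by minimizers of $H_i$ in $u_i$.}
\end{equation}
This does not use regularity.

Let $\bar V_i=W_i(T-t,X)$, $\bar Z_i=W_i'(T-t,X)$ and $\bar v_i=\hat u_i(X,\bar Z_i)$. By It\^o's formula $(\bar V,\bar Z)$ are the processes associated with $\bar v$. So $\bar v$ is an equilibrium, with cost $W(T,x)$.

Let $v$ be any equilibrium and put $\Delta=Z-\bar Z$. If $u_j$ minimizes $H_j$, regularity at $\bar Z_j$ gives $\kappa|u_j-\bar v_j|^2\le C|u_j-\bar v_j|\,|\Delta_j|$. Thus $v_j$ is carried by points within $C|\Delta|$ of $\bar v_j$. Since $\bar Z$ is bounded, under $v$ we get
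\[
d(V_i-\bar V_i)=-\bigl(\theta_i\Delta_i^2+O(|\Delta|)\bigr)dt+\sqrt2\,\Delta_i\,dB .
\]
The process $D_i=e^{\theta_i(V_i-\bar V_i)}-1$ therefore satisfies
\[
dD_i=O(|\Delta|)\,dt+\sqrt2\,\theta_i(1+D_i)\Delta_i\,dB,
\]
and $1+D_i$ is bounded above and away from zero. For large $k$ the drift of $e^{kt}|D|^2$ is at least a positive multiple of $|\Delta|^2$. This bounded nonnegative submartingale vanishes at time $T$. Hence $\Delta=0$ and $v=\bar v$.
\end{proof}

The next statement is taken from \cite{GKPP}, except for the bound on $p$.

\begin{theorem}\label{T:stat}
Every game has a stationary equilibrium. If $v$ is one, its ergodic cost $\lambda\in\R^2$ does not depend on $x$, and there is $p\in\X$ such that, for a.e.\ $x$,
\begin{equation}\label{ric}
p_i'+\bigl(b(x,v(x))-x\bigr)p_i+\theta_ip_i^2+c_i(x,v(x))=\lambda_i
\end{equation}
and $v_i(x)$ is carried by the minimizers of $u_i\mapsto b(x,u)p_i(x)+c_i(x,u)$. The norm $\|p\|$ is bounded in terms of the $\theta_i$ and the supremum norms of $b,c_1,c_2$.
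\end{theorem}

\begin{proof}
By \cite[Theorems 4.2, 4.4, 5.1 and 5.2]{GKPP} (see also \cite{ABS}), a stationary equilibrium exists, and every stationary equilibrium is a pair of minimizing selectors for positive eigenfunctions $\psi_i\in W^{2,2}_{\rm loc}(\R)$ with eigenvalues $\theta_i\lambda_i$. These satisfy
\[
\psi_i(x)=\E^v_x\Bigl[\exp\Bigl(\theta_i\int_0^{\breve\tau}(c_i-\lambda_i)\,dt\Bigr)\psi_i(X(\breve\tau))\Bigr],
\]
where $\breve\tau$ is the hitting time of a large interval. The polynomial Lyapunov function shows that $\psi_i$ has polynomial growth. The function $p_i=\psi_i'/(\theta_i\psi_i)$ solves \eqref{ric}, and $|\lambda_i|\le\sup|c_i|$. Lemma~\ref{L:stat} gives the bound.
\end{proof}

\begin{theorem}\label{T:equal}
Let $\theta_1=\theta_2$ and $G\in\fC$. Then all stationary equilibria have the same cost $(\lambda,\lambda)$. Equilibria exist for every horizon $T$, and each of them costs each player $\lambda T+O(1+|x|)$, uniformly in $T$.
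\end{theorem}

\begin{proof}
Write $\theta$ and $c$ for the common data. In \eqref{crit} we have $H_1=H_2$. By additivity, a pair is an equilibrium exactly when it minimizes $H_1$ jointly, that is, when it is optimal for a single controller who chooses both actions. The optimal cost is the solution $W$ of the scalar equation \eqref{gen} with $F=\theta p^2+\min_u(bp+c)$ and $W(0)=0$. By Lemma~\ref{L:evol}, $W'$ is bounded uniformly in time.

For a stationary equilibrium, $\lambda_1=\lambda_2=\lambda$. By \eqref{ric}, the product of $p_1-p_2$ and $\exp\int_0^x(b-y+\theta p_1+\theta p_2)\,dy$ is constant, and so $p_1=p_2=p$. Thus $\lambda t+\int_0^xp$ solves the same equation as $W$. The difference $D$ of these two solutions satisfies $\partial_tD=\cA D+\tilde bD'$ with $\tilde b$ bounded uniformly in time, and $|D(0,x)|\le C|x|$. Hence $|D(T,x)|\le C\,\E_x|\tilde X(T)|\le C'(1+|x|)$, where $\tilde X$ is the corresponding diffusion. In particular $\lambda$ is determined by $W$.
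\end{proof}

\section{Eigenvalue problem for diffusion operators with complex drift}
For a complex function $\gamma$ put
\[
\cB=\cA+\gamma\partial_x,\qquad m(x)=\exp\int_0^x(\gamma(y)-y)\,dy .
\]
Since $m\cB w=(mw')'$, the operator $\cB$ is symmetric for the bilinear form $\int m\,w\tilde w\,dx$. Let $\cS_t:w'(0)\mapsto w'(t)$ be the semigroup on $\X$ defined by $\partial_tw=\cB w$. Fix $n\ge1$, let $\omega_1,\dots,\omega_n$ be the first $n$ primes, and put $\omega_0=0$, $\phi_0=1$.

\begin{theorem}\label{T:modes}
There are $\gamma\in C_c^\infty(\R;\C)$, a bounded open interval $I$, and smooth functions $\phi_1,\dots,\phi_n$ with $\phi_k'\in\X$, such that:
\begin{itemize}
\item[(i)] $\cB\phi_k=\ii\omega_k\phi_k$ and $\int m\phi_k^2\ne0$ for $0\le k\le n$;
\item[(ii)] the spectrum of $\cS_1$ in $\{|z|\ge e^{-1/2}\}$ consists of the algebraically simple eigenvalues $e^{\ii\omega_1},\dots,e^{\ii\omega_n}$;
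\item[(iii)] on $I$ we have $\gamma(x)=x$ and $(\phi_k')^2\ne\ii\omega_k\phi_k^2$ for $1\le k\le n$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Darboux transformations.} Let $Q$ be a smooth complex function with $Q-x^2/4$ bounded, and consider $\varphi''=(Q+\mu)\varphi$. The substitution $\varphi'/\varphi=\pm x/2+\rho$ gives $\rho'\pm x\rho=O(1)-\rho^2$. For large $x_1$ this is solved on $[x_1,\infty)$ by contraction in a set $\{|\rho|\le C/x\}$. One integrates from $x_1$ for the plus sign and from $\infty$ for the minus sign. So there is a line of \emph{recessive} solutions, with $\varphi'/\varphi=-x/2+O(1/|x|)$. All other solutions are \emph{dominant}, with $\varphi'/\varphi=x/2+O(1/|x|)$. The same holds at $-\infty$.

Call $\mu$ an eigenvalue of $Q$ if a nonzero solution $\varphi$ is recessive at both ends, and call it nondegenerate if $\int\varphi^2\ne0$. For $Q=x^2/4+1/2$ the eigenvalues are $-1,-2,\dots$.

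Suppose $\mu$ is not an eigenvalue. Let $h_1,h_2$ be a basis of solutions and $h=h_1+ch_2$. The values of $c\in\C$ for which $h$ has a real zero lie on the curve $-h_1/h_2$, a null set. So we can choose $h$ with no real zero and dominant at both ends. Then
\begin{equation}\label{mass}
\int h^{-2}\ne0,
\end{equation}
for otherwise the solution $h\int_{-\infty}^xh^{-2}$ would decay at both ends.

Put $y=h'/h$ and $\tilde Q=2y^2-Q-2\mu$. Then $\tilde Q-x^2/4$ is bounded, and
\[
\partial^2-Q-\mu=(\partial+y)(\partial-y),\qquad \partial^2-\tilde Q-\mu=(\partial-y)(\partial+y).
\]
The operators $\partial\mp y$ exchange the eigenfunctions of $Q$ and $\tilde Q$ with any eigenvalue $\mu'\ne\mu$, and $\int(\varphi'-y\varphi)^2=(\mu-\mu')\int\varphi^2$. Moreover $1/h$ is an eigenfunction of $\tilde Q$ with eigenvalue $\mu$, nondegenerate by \eqref{mass}. After $n$ such steps we have a potential $Q$ whose eigenvalues are $-1,-2,\dots$ and $\ii\omega_1,\dots,\ii\omega_n$. The last $n$ are nondegenerate; let $\varphi_k$ be their eigenfunctions.

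For this $Q$ and $\mu=0$ choose $h$ as above, scaled so that $h(0)=1$. Put $\gamma^0=x-2h'/h$. Then $\gamma^0=O(1/|x|)$ at infinity, so $\gamma^0\in L^2(\R)$. Also $m=h^{-2}$, so $\int m\ne0$. The operator $\cD p=(p'+(\gamma^0-x)p)'$ satisfies
\begin{equation}\label{conj}
\cD(h\varphi)=h(\varphi''-Q\varphi).
\end{equation}
Put $\phi_k=(h\varphi_k'-h'\varphi_k)/(\ii\omega_k)$. Then $\phi_k'=h\varphi_k$, $\cB\phi_k=\ii\omega_k\phi_k$, and $\ii\omega_k\int m\phi_k^2=-\int\varphi_k^2\ne0$. At both ends $\phi_k'/\phi_k=-\ii\omega_k/x+O(|x|^{-3})$. Hence $\phi_k'\in\X$, and with nonzero constants $C_k$,
\begin{equation}\label{asym}
\phi_k'/\phi_k\to0,\qquad x\phi_k\phi_k'=C_kx^{-2\ii\omega_k}+o(1)\qquad(x\to+\infty).
\end{equation}

\emph{Step 2: the spectrum.} Let $P_t$ be the Ornstein--Uhlenbeck semigroup. For any $\gamma\in L^2$ define $p(t)=\cS_tp(0)$ by
\[
p(t)=e^{-t}P_tp(0)+\int_0^t\partial_xP_{t-r}(\gamma p(r))\,dr .
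\]
The Gaussian kernel gives $\|\partial_xP_tf\|\le Ct^{-3/4}\|f\|_{L^2}$ for $t\le1$. So the iteration series converges, and $\cS_t$ is holomorphic in $\gamma$ in operator norm, uniformly for $t\le1$. The part of the integral over $r\le1-\eta$ maps the unit ball to an equicontinuous family that vanishes uniformly at infinity. The remaining part has norm $O(\eta^{1/4})$. Thus $\cS_1-e^{-1}P_1$ is compact, and the spectrum of $\cS_1$ in $\{|z|>e^{-1}\}$ consists of isolated eigenvalues of finite multiplicity. On each generalized eigenspace, $\cS_t$ is a continuous matrix semigroup whose generator is $p\mapsto(p'+(\gamma-x)p)'$.

Take $\gamma=\gamma^0$. If $p\in\X$ is nonzero and $\cD p=\mu p$ with $\re\mu>-1$, then $p/h$ is an eigenfunction of $Q$ by \eqref{conj}. So $\mu=\ii\omega_k$ and $p$ is a multiple of $\phi_k'$. The equation $(\cD-\ii\omega_k)p=\phi_k'$ has no bounded solution: dividing by $h$, multiplying by $\varphi_k$ and integrating would give $\int\varphi_k^2=0$. The numbers $e^{\ii\omega_k}$ are distinct. Hence (ii) holds for $\gamma^0$.

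\emph{Step 3: perturbation.} For $\gamma$ near $\gamma^0$ in $L^2$, the spectrum of $\cS_1$ in $\{|z|\ge e^{-1/2}\}$ consists of $n$ simple eigenvalues $e^{\mu_k(\gamma)}$. Here $\mu_k$ is holomorphic and $\cB\phi_k^\gamma=\mu_k(\gamma)\phi_k^\gamma$, with $(\phi_k^\gamma)'\in\X$ continuous in $\gamma$. The constant of integration is fixed by $\int m^\gamma\phi_k^\gamma=0$, and $|m^\gamma|\le\exp(-x^2/2+\|\gamma\|_{L^2}|x|^{1/2})$. So the values $\phi_k^\gamma(x)$ and the integrals in (i) are continuous in $\gamma$. With $m$ and $\phi_k$ belonging to $\gamma^0$, symmetry gives
\[
(\mu_k(\gamma)-\ii\omega_k)\int m\phi_k\phi_k^\gamma=\int(\gamma-\gamma^0)\,m\phi_k(\phi_k^\gamma)' .
\]
The functions $m\phi_k\phi_k'$ are linearly independent by \eqref{asym}. Hence $(\mu_1,\dots,\mu_n)$ is a submersion at $\gamma^0$.

By \eqref{asym} we can fix $x_0$ at which the inequalities in (iii) hold. The functions $\gamma\in C_c^\infty$ that equal $x$ near $x_0$ form a dense affine subspace of $L^2$. Choose $n$ directions parallel to this subspace on whose span the derivative of $(\mu_1,\dots,\mu_n)$ is invertible. Approximate $\gamma^0$ in the subspace, and use the implicit function theorem to correct the approximation along these directions so that $\mu_k(\gamma)=\ii\omega_k$ for all $k$. For a close enough approximation, (i)--(iii) hold with a small interval $I$ around $x_0$.
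\end{proof}

Fix these objects and write $\gamma=\gamma_0+\ii a$ with $\gamma_0,a$ real. For $w$ with $w'\in\X$ put
\begin{equation}\label{coord}
z_k=\ell_k(w)=\frac{\int m\phi_kw}{\int m\phi_k^2}\quad(0\le k\le n),\qquad \sigma=w'-\sum_{k=1}^nz_k\phi_k' .
\end{equation}
By symmetry $\ell_k(\phi_j)=\delta_{jk}$. So $z=(z_1,\dots,z_n)$ and $\sigma$ are bounded linear functions of $w'$, and $|w(x)-z_0|\le C(1+|x|)\|w'\|$. If $\partial_tw=\cB w+\cN(t,x)$ with $\cN$ bounded, then
\begin{equation}\label{forced}
\dot z_k=\ii\omega_kz_k+\ell_k(\cN),\qquad \|\sigma(t)\|\le Ce^{-t/2}\|\sigma(0)\|+C\sup_{r\le t}\|\cN(r)\| .
\end{equation}
The identity follows from symmetry. It shows that $\{z=0\}$ is the spectral complement of the eigenvectors in (ii). The inequality then follows by summing Duhamel's formula over unit time intervals.

The next theorem shows that a coupling in which each equation involves only the \emph{other} player's derivative can exert any polynomial force on these modes.

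\begin{theorem}\label{T:poly}
Let $\Pi_0,\dots,\Pi_n$ be complex-valued polynomials in $(\re z,\im z)$, $z\in\C^n$. There are real polynomials $n_1(x,q)$, $n_2(x,q)$ in $q$, with coefficients in $C_c^\infty(I)$, such that $\cN(p)=n_1(x,\im p)+\ii\,n_2(x,\re p)$ satisfies
\[
\ell_k\Bigl(\cN\Bigl(\sum_{j=1}^nz_j\phi_j'\Bigr)\Bigr)=\Pi_k(z),\qquad 0\le k\le n .
\]
If all $\Pi_k(0)=0$, we can take $n_1(x,0)=n_2(x,0)=0$. Also, $(\ell_1,\dots,\ell_n)$ maps $C_c^\infty(I;\R)$ onto $\C^n$.
\end{theorem}

\begin{proof}
Put $\phi_{n+k}=\bar\phi_k$. By (iii), on $I$ we have for $1\le l\le2n$
\[
\phi_l=A_lX_l+B_lX_l^{-1},\qquad \phi_l'=\kappa_l(A_lX_l-B_lX_l^{-1}),\qquad X_l=e^{\kappa_lx},
\]
where $A_lB_l\ne0$ and the $\kappa_l$ are the numbers $(1\pm\ii)\sqrt{\omega_k/2}$. These numbers are linearly independent over $\mathbb Q$, so the $X_l$ are algebraically independent.

Suppose that $R_0(\phi')+\sum_l\phi_lR_l(\phi')=0$ on $I$, for polynomials $R_l$ in $\phi'=(\phi_1',\dots,\phi_{2n}')$. This is then an identity in independent variables $X_l$. The substitution $X_l\mapsto-B_l/(A_lX_l)$ in one variable fixes $\phi_l'$ and changes the sign of $\phi_l$. Hence $R_l=0$ for $l\ge1$, and then $R_0=0$. It follows that the products of one of $1,\re\phi_k,\im\phi_k$ with a monomial in the functions $\re\phi_j',\im\phi_j'$ are linearly independent on $I$. Their integrals against a real function in $C_c^\infty(I)$ can therefore be prescribed, finitely many at a time.

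Recall that $m$ is constant on $I$. The last assertion of the theorem now follows from the monomial of degree zero. Expanding $(\im\sum z_j\phi_j')^r$ for each degree $r$, we see that $n_1$ alone produces arbitrary $\Pi_1,\dots,\Pi_n$ together with an arbitrary $\Pi_0$ taking values in a fixed real line of $\C$. The same holds for $\ii n_2$, with the perpendicular line. Adding the two gives the theorem.
\end{proof}

\section{Realization of flows by Nash equilibria}
Let $\Omega\subset\R^n$ be a compact smooth domain. Let $Y$ be a smooth vector field on $\Omega$ that points strictly inward on $\partial\Omega$, with flow $\Phi_t$. Let $g:\Omega\to\R^2$ be smooth, let $y_0$ be an interior point, and put
\[
\bar g(y)=\int_0^1g(\Phi_ty)\,dt .
\]
After a translation we may assume $\Omega\subset(0,\infty)^n$.

In \eqref{coord} write $z_k=y_ke^{\ii\alpha_k}$ with $y_k\ge0$. By Theorem~\ref{T:poly} there is $p^*\in C_c^\infty(\R;\C)$ with $z(p^*)=y_0$. Let $\mathbb B$ be a closed ball about $0$ in $\{z=0\}$ that contains $\sigma(p^*)$ in its interior. Let
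\[
\cO=\{p\in\X:\ y\in\Omega,\ \sigma\in\mathbb B\},
\]
with coordinates $(y,\alpha,\sigma)\in\Omega\times\mathbb T^n\times\mathbb B$. The map to be approximated is
\begin{equation}\label{target}
(y,\alpha,\sigma)\mapsto(\Phi_1y,\alpha,0).
\end{equation}
We always take the accuracy $\delta$ so small that any map within $\delta$ of \eqref{target} sends $\cO$ into itself. For a solution of \eqref{gen} with $w'(0)=p$, and a time step $\tau$, write $\cI(p)=z_0(\tau)-z_0(0)$.

We begin with a model system, which is not yet the HJB system of a game.

\begin{lemma}\label{L:model}
For every $\delta>0$ there are $\tau>0$ and $f_1,f_2\in C_c^\infty(\R^2;\R)$ such that \eqref{gen} with
\begin{equation}\label{model}
F^*(x,p)=\bigl(\gamma_0p_1+f_1(x,p_2),\ \gamma_0p_2+f_2(x,p_1)\bigr)
\end{equation}
has the following properties.
\begin{itemize}
\item[(P1)] On $\cO$, the map $\cT_\tau$ is at $C^1$ distance less than $\delta$ from \eqref{target}, and $\sup_\cO|\cI-\bar g(y)|<\delta$.
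\item[(P2)] Every stationary pair has $\|p\|<1$ and $|\lambda|<\delta/\tau$. Moreover
\[
\sup_{\|p\|\le1}\|D\cT_1(p)-\cS_1\|<\|(1-\cS_1)^{-1}\|^{-1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: slow motion of the modes.} Extend $Y$ and $g$ slightly beyond $\Omega$. On a compact neighborhood $\hat\Omega\subset(\C\setminus\{0\})^n$ of $\{z:y\in\Omega\}$, invariant under rotation of the angles, put $\hat Y_k(z)=e^{\ii\alpha_k}Y_k(y)$. This field commutes with the rotations, and its flow is $(y,\alpha)\mapsto(\Phi_ty,\alpha)$. Choose polynomials $(\Pi_0,\Pi)$ that vanish at $0$ and are within $\delta'$ of $(g(y),\hat Y)$ in $C^1(\hat\Omega)$. Take $n_1,n_2$ from Theorem~\ref{T:poly} and cut them off for large $|q|$, so that its identity still holds on $\hat\Omega$. Then $\cN$ and its first two derivatives are bounded on $\X$. For large $\tau\in2\pi\mathbb N$ consider
\begin{equation}\label{slow}
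\partial_tw=\cB w+\tau^{-1}\cN(w'),\qquad w'(0)\in\cO .
\end{equation}
By \eqref{forced}, $\|\sigma(t)\|\le C(e^{-t/2}+\tau^{-1})$. As long as it stays in $\hat\Omega$, the curve $\zeta_k(r)=e^{-\ii\omega_k\tau r}z_k(\tau r)$, $0\le r\le1$, satisfies
\[
|\dot\zeta-\hat Y(\zeta)|\le\delta'+C\|\sigma(\tau r)\| .
\]
The last term has integral $O(\tau^{-1})$. By Gronwall's inequality, $\zeta$ stays within $C_1\delta'+O(\tau^{-1})$ of the orbit of $\hat Y$, where $C_1$ does not depend on the polynomials. Since the $\omega_k$ are integers, $z(\tau)=\zeta(1)$. In the same way, $\cI=\int_0^1\Pi_0(z(\tau r))\,dr+O(\tau^{-1})$ is close to $\bar g(y)$.

Next consider a solution $(\tilde z,\tilde\sigma)$ of the linearized equation with initial norm one. By \eqref{forced} and Gronwall's inequality it is bounded on $[0,\tau]$, uniformly for large $\tau$. Hence $\|\tilde\sigma(t)\|\le C(e^{-t/2}+\tau^{-1})$, and in the rotating frame
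\[
\Bigl|\frac{d\tilde\zeta}{dr}-D\hat Y(\zeta)\tilde\zeta\Bigr|\le\delta'|\tilde\zeta|+C\|\sigma(\tau r)\|+C\|\tilde\sigma(\tau r)\| .
\]
Gronwall's inequality applies again. Taking $\delta'$ small and then $\tau$ large, we obtain (P1) for \eqref{slow}. The second part of (P2) also holds, because $D\cT_1=\cS_1+O(\tau^{-1})$ and $1$ is not in the spectrum of $\cS_1$.

\emph{Step 2: a path of drifts.} The term $\ii aw'$ in \eqref{slow} has to be cut off for large $w'$ without creating stationary pairs. For a real $\tilde a\in C_c^\infty$, let $\tilde m$ be the weight belonging to $\gamma_0+\ii\tilde a$, and put $Z(\tilde a)=\int\tilde m$. Both $Z(0)$ and $Z(a)$ are nonzero. So the analytic function $\nu\mapsto Z(\nu a)$ has finitely many zeros in $[0,1]$, all interior.

At a zero of $Z$, the derivative in the direction $e$ is $-\ii\int e(x)\int_{-\infty}^x\tilde m\,dy\,dx$. This real-linear map is onto $\C$. Otherwise $\tilde m$, which never vanishes, would have constant argument, and $Z$ would not be zero. Choose finitely many $e_l\in C_c^\infty(\R;\R)$ on whose span the derivative is onto at each of the zeros, and put
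\[
a_\nu=\nu a+\nu(1-\nu)\sum_lt_le_l .
\]
For small $t=(t_l)$, the set of $(\nu,t)$ with $Z(a_\nu)=0$ is a submanifold of codimension two. Its projection to the $t$ variables is null. So we can fix $t$ with $Z(a_\nu)\ne0$ for all $\nu\in[0,1]$.

Suppose now that $p\in\X$ solves $p'+(\gamma_0+\ii a_\nu-x)p=\lambda-e$ with $e$ bounded. Then $(\tilde mp)'=\tilde m(\lambda-e)$, so $\lambda=\int\tilde me/Z(a_\nu)$. Integrating from $x$ to the nearer end of the line gives
\begin{equation}\label{res}
|\lambda|+\|p\|\le C\|e\|,\qquad\text{uniformly in }\nu .
\end{equation}

\emph{Step 3: a slow cutoff.} Let $\varrho:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\mu>0$ put
\[
S(x,q)=q\,a_{\varrho(\mu\log|q|)}(x),\qquad f_1=-S+\tau^{-1}n_1,\qquad f_2=S+\tau^{-1}n_2 .
\]
These functions belong to $C_c^\infty(\R^2)$. The system \eqref{model} agrees with \eqref{slow} where $|w'|\le e^{1/\mu}$, so the conclusions of Step 1 remain valid for small $\mu$.

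Let $(p,\lambda)$ be a stationary pair with $A=\|p\|>0$, and put $\nu=\varrho(\mu\log A)$. For $|q|\le A$,
\[
|S(x,q)-q\,a_\nu(x)|\le C\mu|q|\log(A/|q|)\le C\mu A,\qquad |n_j(x,q)|\le CA .
\]
Thus \eqref{res} gives $A\le C(\mu+\tau^{-1})A$. This is impossible for large $\tau$ and small $\mu$. The only stationary pair is therefore $(0,0)$.
\end{proof}

We now pass to games. For use in Section 6 we carry along a parameter. Fix $d\in C_c^\infty(\R;\R)$. Let $\eps>0$ and $\lambda^0\in\R^2$, and let $\bar p\in\X$ be smooth with $\bar p'$ and $x\bar p$ bounded. For a game $G$ and $|s|\le1$, let $G_s$ be obtained by adding
\begin{equation}\label{family}
s\eps\bigl(d'(x)+(b(x,u)-x)\,d(x)\bigr)
\end{equation}
to both costs. This operation preserves $\fG$ and $\fC$. Let $\hat u$ be the selectors of $G$. The substitution
\begin{equation}\label{subst}
W_i=\lambda_i^0t+\int_0^x(\bar p_i-s\eps d)\,dy+\eps w_i
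\end{equation}
turns the HJB system of $G_s$ into \eqref{gen}. Writing $p=\bar p+\eps q$, the nonlinearity is given by
\begin{equation}\label{rescaled}
\eps F_i(x,q,s)=\bar p_i'-x\bar p_i-\lambda_i^0+\theta_i(p_i-s\eps d)^2+b(x,\hat u(x,p))\,p_i+c_i(x,\hat u(x,p)).
\end{equation}
The condition $W(0)=0$ gives $w'(0)=q^\circ+s(d,d)$, where $q^\circ=-\bar p/\eps$. We call $(F,q^\circ)$ the \emph{rescaled pair} of $G$.

The Appendix defines a convergence $\rightharpoonup$ of such pairs, which is weak in $x$. A property of pairs is \emph{open} if, whenever the limit of a convergent sequence has it, all but finitely many terms have it.

\begin{lemma}\label{L:sim}
Let $\theta_1\ne\theta_2$, and let $F^*$ have the form \eqref{model} with $f_1,f_2\in C_c^\infty(\R^2;\R)$, regarded as independent of $s$. Suppose that $(F^*,p^*)$ has some open property. Then there are $\eps,\lambda^0,\bar p$ and a game in $\fC$, $R$-regular for every $R$, whose rescaled pair has the same property.
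\end{lemma}

\begin{proof}
We use parameters $\eta,N,L,M$, and put $\eps=\eta N^{-2}$.

\emph{Step 1: the reference derivatives.} Let $\chi\in C_c^\infty(\R)$ equal $1$ on the projections to the $x$ axis of the supports of $f_1,f_2$. Let $\xi\in C_c^\infty(\R)$ equal $1$ on $[-1,1]$. Define the compactly supported functions
\[
\pi_1=N^{-2}\chi\cos Nx-\eps p_1^*,\qquad \pi_2=-\eps p_2^*,\qquad e_i=\pi_i'+(\gamma_0-x)\pi_i+\theta_i\pi_i^2 .
\]
Take $L$ so large that these functions and $\gamma_0$ vanish outside $[-L,L]$. Put
\begin{gather*}
C_0=1+\frac{\|e_1-e_2\|}{|\theta_1-\theta_2|},\qquad \lambda^0=\bigl((\theta_1-\theta_2)C_0,\,0\bigr),\qquad A=\xi(x/L)\Bigl(C_0+\frac{e_2-e_1}{\theta_1-\theta_2}\Bigr)^{1/2},\\
\zeta=\sqrt2\,A\cos Mx,\qquad \rho=\lambda_1^0\,\frac{\xi(x/L)^2-1}{x},\\
\bar p_1=\pi_1+\rho+\zeta,\qquad \bar p_2=\pi_2+\zeta,\qquad c_0=-\zeta'-(\gamma_0-x)\zeta-\theta_2A^2-e_2 .
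\end{gather*}
All these functions are smooth and bounded with their derivatives, and $x\bar p_i$ is bounded. Consider the residuals
\[
r_i=\bar p_i'+(\gamma_0-x)\bar p_i+\theta_i\bar p_i^2+c_0-\lambda_i^0 .
\]
Since $e_1-e_2+(\theta_1-\theta_2)A^2=\lambda_1^0\xi(x/L)^2$, direct substitution gives
\begin{equation}\label{residual}
\begin{aligned}
r_1&=\theta_1A^2\cos2Mx+2\theta_1(\pi_1+\rho)\zeta+\rho'+\theta_1\rho^2,\\
r_2&=\theta_2A^2\cos2Mx+2\theta_2\pi_2\zeta .
\end{aligned}
\end{equation}
This is where $\theta_1\ne\theta_2$ is used. The common oscillation $\zeta$ charges the players the different risk premiums $\theta_iA^2$.

\emph{Step 2: the game.} Put
\begin{gather*}
k_1(x,q)=\frac{\Lambda q}{\sqrt{1+q^2}}+2f_2(x,q)\cos Nx,\qquad k_2(x,q)=\frac{\Lambda q}{\sqrt{1+q^2}}-2f_1(x,q)\cos Nx,\\
h_j(x,q)=\int_0^qt\,\partial_qk_j(x,t)\,dt .
\end{gather*}
Here $\Lambda$ depends only on $f_1,f_2$ and is so large that $\partial_qk_j\ge\frac\Lambda2(1+q^2)^{-3/2}$. With $q=\tan u$, the leading terms of $k_j$ and $h_j$ are $\Lambda\sin u$ and $\Lambda(1-\cos u)$. The other terms do not depend on $u$ near each endpoint of $U$. So the formulas
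\begin{align*}
b&=\gamma_0-\eta\sum_{j=1}^2k_j(x,\tan u_j),\\
c_1=c_2&=c_0+\eta\sum_{j=1}^2\bigl[\bar p_j\,k_j(x,\tan u_j)+\eps\,h_j(x,\tan u_j)\bigr]
\end{align*}
define a game in $\fC$.

At $p=\bar p_j+\eps q$, Player $j$ minimizes $\eta\eps(h_j-qk_j)(x,\tan u)$ over $u\in U$. The derivative of this function has the sign of $u-\arctan q$, and its modulus is at least $\frac12\eta\eps\Lambda|\sin(u-\arctan q)|$. So the game is $R$-regular for every $R$, with $\hat u_j=\arctan q$. For $j\ne i$, and with $k_l,h_l$ evaluated at $(x,q_l)$, formula \eqref{rescaled} becomes
\begin{align*}
F_i={}&\gamma_0q_i+N^2(\bar p_j-\bar p_i)k_j+\eta\bigl[h_1+h_2-(k_1+k_2)q_i\bigr]\\
&+2\theta_i\bar p_i(q_i-sd)+\theta_i\eps(q_i-sd)^2+r_i/\eps .
\end{align*}
Note that
\[
N^2(\bar p_1-\bar p_2)=\chi\cos Nx-\eta(p_1^*-p_2^*)+N^2\rho .
\]

\emph{Step 3: four limits.} We take the following limits in order. At each stage the later parameters are fixed, and the uniform bounds required for $\rightharpoonup$ are clear from the formulas.

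As $M\to\infty$, the terms of $F$ and $q^\circ$ that contain $\zeta$ or $\cos2Mx$ tend to zero weakly. By \eqref{residual}, the residuals become $\rho'+\theta_1\rho^2$ and $0$. As $L\to\infty$, the terms that contain $\rho$ tend to zero uniformly. At this point
\[
q^\circ=p^*-(\eta^{-1}\chi\cos Nx,\,0).
\]
As $N\to\infty$, this tends weakly to $p^*$, and $\eps$ and $\pi_i$ tend to zero. Also $-\chi k_2\cos Nx$ and $\chi k_1\cos Nx$ tend weakly to $f_1$ and $f_2$. The limit of $F$ is therefore $F^*$ plus $\eta$ times a fixed function. Finally, as $\eta\to0$, we reach $(F^*,p^*)$.

Since the property is open, we can choose $\eta$, then $N$, then $L$, then $M$, so that it holds at each stage.
\end{proof}

In the next theorem $\cT^G$ denotes the map $W'(0)\mapsto W'(\tau)$ defined by \eqref{HJB}. It performs backward induction over a period of length $\tau$.

\begin{theorem}\label{T:real}
Let $\theta_1\ne\theta_2$, let $\Omega,Y,g,y_0$ be as above, and let $\delta>0$. There are an open set $\fU\subset\fG$ that meets $\fC$, numbers $\tau,\eps>0$, and a diffeomorphism $\Xi$ of $\Omega\times\mathbb T^n\times\mathbb B$ onto a subset of $\X$ with nonempty interior, such that every $G\in\fU$ has the following properties.
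\begin{itemize}
\item[(i)] There is exactly one stationary equilibrium; let $\lambda$ be its cost. For each $T$ and $x$ there is exactly one Nash equilibrium with horizon $T$.
\item[(ii)] The range of $\Xi$ is invariant under $\cT^G$ and contains $\cT^G(0)$. The map $\Xi^{-1}\cT^G\,\Xi$ is within $\delta$ in $C^1$ of $(y,\alpha,\sigma)\mapsto(\Phi_1y,\alpha,0)$.
\item[(iii)] For $k\ge1$ let $y_k\in\Omega$ be the first coordinate of $\Xi^{-1}(\partial_xJ(k\tau,\cdot))$. Then $|y_{k+1}-\Phi_1y_k|\le\delta$ for all $k\ge0$, and
\[
\Bigl|J(k\tau,x)-k\tau\lambda-\eps\sum_{j<k}\bar g(y_j)\Bigr|\le\eps\delta k+C(1+|x|).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L:model} with $\delta/2$. For pairs $(F,q^\circ)$ that depend on $s$, require (P1) for the maps $(q,s)\mapsto\cT_\tau(q,s)$ and $\cI(q,s)$ on $\cO\times[-1,1]$, and (P2) at $s=0$, both with $\delta/2$. Require also:
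\begin{itemize}
\item[(P3)] At $s=0$, the curve $s\mapsto\cT_\tau(q^\circ+s(d,d),s)$ and its derivative differ by less than $\delta/2$, in coordinates, from those of the pair $(F^*,p^*)$.
\end{itemize}
By Lemma~\ref{L:weak} these properties are open. Lemma~\ref{L:sim} gives $\eps,\lambda^0,\bar p$ and a game $G^0\in\fC$ whose rescaled pair has them. Keep $\eps,\lambda^0,\bar p$ fixed from now on.

For games near $G^0$, Lemma~\ref{L:evol} bounds $p=\bar p+\eps w'$ for all time, when $|s|\le1$ and $w'(0)$ belongs to $\cO$ or equals $q^\circ+s(d,d)$. The bound depends on the game only through the supremum norms of $b,c_1,c_2$, and it does not depend on the selectors. Choose $R$ exceeding by $\eps\|d\|+1$ both this bound and the bound of Theorem~\ref{T:stat}. Games near $G^0$ are $(R+1)$-regular. Use their own selectors for $|p|\le R$, those of $G^0$ for $|p|\ge R+1$, and a fixed smooth interpolation in between. None of the solutions just mentioned sees this modification. If $G\to G^0$ in $\fG$, the rescaled pairs converge. Hence (P1)--(P3) hold on an open neighborhood $\fU$ of $G^0$.

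Let $G\in\fU$. Theorem~\ref{T:finite} gives the finite horizon assertion in (i). By Theorem~\ref{T:stat} a stationary equilibrium exists, and each one has the form $v_j=\hat u_j(x,\bar p_j+\eps q_j)$, where $(q,(\lambda-\lambda^0)/\eps)$ is a stationary pair of the rescaled system. Two such functions $q,\tilde q$ lie in the unit ball by (P2), and
\[
(1-\cS_1)(q-\tilde q)=(\cT_1-\cS_1)(q)-(\cT_1-\cS_1)(\tilde q).
\]
The second part of (P2) forces $q=\tilde q$. This proves (i), and (P2) also gives
\begin{equation}\label{lam}
|\lambda-\lambda^0|<\eps\delta/(2\tau).
\end{equation}

Put $\Xi(y,\alpha,\sigma)=\bar p+\eps\bigl(\sum_ky_ke^{\ii\alpha_k}\phi_k'+\sigma\bigr)$. Then (ii) and the first part of (iii) follow from (P1) and (P3). By \eqref{subst},
\begin{equation}\label{cost}
J(k\tau,x)=k\tau\lambda^0+\eps z_0(k\tau)+O(1+|x|).
\end{equation}
The increments of $z_0(k\tau)$ are values of $\cI$. So (P1) and \eqref{lam} give the rest of (iii).
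\end{proof}

\section{Long-horizon behavior of Nash equilibria}
We now apply the construction to a hyperbolic flow.

\begin{theorem}\label{T:main}
Let $\theta_1,\theta_2>0$ be distinct. There are an open set $\fU\subset\fG$ that meets $\fC$, a closed disc $\mathbb D\subset\R^2$ of positive radius, and $\varkappa>0$, with the following properties.
\begin{itemize}
\item[(a)] Every game in $\fU$ has exactly one stationary equilibrium, with cost $(\lambda_1,\lambda_2)$, and exactly one Nash equilibrium for each finite horizon and initial state.
\item[(b)] For every game in $\fU$ and every $x$,
\[
\limsup_{T\to\infty}\frac{J_i(T,x)}T\le\lambda_i-\varkappa,\qquad i=1,2 .
\]
\item[(c)] Let $\Gamma:[0,\infty)\to\R^2$ be any Lipschitz curve with $\dot\Gamma\in\mathbb D$ a.e. The games for which
\[
\sup_{T>0}|J(T,x)-\Gamma(T)|<\infty\quad\text{for every }x
\]
are dense in $\fU$.
\item[(d)] For a residual set of games in $\fU$, every point of $\mathbb D$ is a limit point of $J(T,x)/T$ as $T\to\infty$, for every $x$.
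\end{itemize}
Statements (c) and (d) also hold with $\fU\cap\fC$ in place of $\fU$.
\end{theorem}

\begin{proof}
\emph{Step 1: the flow.} Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with eigenvalues $\Lambda^{\pm1}$, $\Lambda>1$, and eigencoordinates $\xi^u,\xi^s$. Let $\Sigma$ be the quotient of $\mathbb T^2\times\R$ by $(\xi,t+1)\sim(A\xi,t)$. The forms $\Lambda^td\xi^u$, $\Lambda^{-t}d\xi^s$, $dt$ are a global coframe on $\Sigma$. Being parallelizable, $\Sigma$ embeds in some $\R^n$ with trivial normal bundle. Let $\Omega\cong\Sigma\times D$ be a closed tubular neighborhood, where $D$ is a closed ball. Complete the coframe by the differentials of the coordinates $\nu$ of $D$. For a large number $L$ consider
\[
\Phi_r(\xi,t,\nu)=(\xi,\ t+Lr,\ e^{-r}\nu).
\]
Call the first component of a tangent vector its $u$-component, and let $E^u$ be the corresponding frame field. The derivative $D\Phi_1$ multiplies the $u$-component by $\Lambda^L$ and does not increase the other components.

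Let $e_*=(-3,-3)$. For each of the four vectors $e\in\{(\pm1,0),(0,\pm1)\}$ choose a different closed orbit $\Sigma_e\subset\Sigma$. Let $g$ be smooth and independent of $\nu$, with $|g-e_*|\le1$ and $g=e_*+e$ on $\Sigma_e$.

An integral curve of $E^u$ is a line of irrational slope in a torus fibre, and each $\Sigma_e$ meets every fibre. So there is $\ell$ such that, for every $e$, the first half of any integral curve of length $\ell$ meets a stable segment of length one through a point of $\Sigma_e\times D$. Let $y$ lie on the arc of length $2\ell\Lambda^{-L}$ that follows the meeting point. For $0\le r\le1$, the distance from $\Phi_ry$ to $\Sigma_e\times D$ is at most $C(\Lambda^{-Lr}+\Lambda^{-L(1-r)})$. Hence $|\bar g(y)-e_*-e|\le C/L$. Fix $L$ so that this is less than $1/20$ and $\Lambda^L\ge4$.

\emph{Step 2: cones.} For a tangent vector $V$ to $\Omega\times\mathbb T^n\times\mathbb B$, let $V^u$ be the $u$-component and $\|V^\perp\|$ the sum of the norms of all other components. A \emph{cone curve} is a $C^1$ curve whose tangent satisfies $V^u>0$ and $\|V^\perp\|\le\kappa V^u$. Its \emph{$u$-length} is $\int V^u$. The projection to $\Omega$ of a cone curve of $u$-length $\ell$ stays within $C\kappa$ of an integral curve of $E^u$. So we can fix $\kappa\in(0,1)$ such that:
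\begin{itemize}
\item[$(*)$] for each $e$, every cone curve of $u$-length $\ell$ has a subarc of $u$-length $2\ell\Lambda^{-L}$ on which $|\bar g(y)-e_*-e|\le1/10$.
\end{itemize}

Take any interior point $y_0$. By the last assertion of Theorem~\ref{T:poly}, there is a real $d\in C_c^\infty$ such that $(d,d)=(1+\ii)d$ has $z$-coordinate $E^u(y_0)$. With this $d$ and a small $\delta\le1/10$, take $\fU$ from the proof of Theorem~\ref{T:real}. Then (a) holds. Put
\[
\varkappa=\eps/\tau,\qquad \mathbb D=\lambda^0+\frac\eps\tau\{e:\ |e-e_*|\le1/4\}.
\]
By Lemma~\ref{L:evol} and \eqref{duh}, $J(T,x)-J(k\tau,x)$ is bounded for $k\tau\le T\le(k+1)\tau$, uniformly in $k$. It is therefore enough to consider the horizons $k\tau$. Both components of $\bar g$ are at most $-2$, so (b) follows from Theorem~\ref{T:real}(iii).

Fix $G\in\fU$, and consider the games $G_s$ of \eqref{family}. They belong to $\fU$ for small $s$. Let $q_k(s)=w'(k\tau)$ for the rescaled solution with zero terminal cost. Then $q_{k+1}(s)=\cT_\tau(q_k(s),s)$. Let $V_k=\partial_sq_k$, written in coordinates.

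By (P1), (P3) and the choice of $d$, the vector $V_1(0)$ is within $C\delta$ of $(\Lambda^LE^u,0,0)$. If $V_k$ lies in the cone and $V_k^u\ge1$, then (P1) gives
\[
V_{k+1}^u\ge(\Lambda^L-C\delta)V_k^u,\qquad \|V_{k+1}^\perp\|\le(\kappa+C\delta)V_k^u .
\]
Here the derivative of $\cT_\tau$ in $s$, which is $O(\delta)$, has been absorbed using $V_k^u\ge1$. The constant $C$ does not depend on $\delta$ or $G$. We take $\delta$ so small that $C\delta\le\kappa$. Then there is an interval of $s$ around $0$ on which every $q_k$, $k\ge1$, is a cone curve, and
\begin{equation}\label{expand}
V_1^u\ge1,\qquad V_{k+1}^u\ge\tfrac12\Lambda^LV_k^u\ge2V_k^u .
\end{equation}

\emph{Step 3: proof of (c).} Let $I'$ be an arbitrarily small interval around $0$. Put
\[
E_k(s)=z_0(k\tau)-\eps^{-1}\bigl(\Gamma(k\tau)-k\tau\lambda^0\bigr),
\]
where $z_0$ belongs to the solution for $G_s$. Formula \eqref{cost} holds for $G_s$ as well, so we must find $s\in I'$ for which $E_k(s)$ is bounded.

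By \eqref{expand}, for some $k$ there is a compact interval $I_k\subset I'$ on which $q_k$ has $u$-length $\ell$. Given such an interval, choose $s_k\in I_k$, and choose $e_k$ among the four vectors so that $e_k\cdot E_k(s_k)\le-|E_k(s_k)|/\sqrt2$. On the subarc that $(*)$ provides for $e_k$, the curve $q_{k+1}$ has $u$-length at least $\ell$. Let $I_{k+1}\subset I_k$ be a compact parameter interval within this subarc on which that length equals $\ell$. Continue in this way, and let $s_*\in\bigcap_kI_k$.

The function $\cI$ is Lipschitz on bounded sets, by Lemma~\ref{L:weak}. So \eqref{expand} gives $|\partial_sE_k|\le C\sum_{j\le k}V_j^u\le2CV_k^u$ a.e. The oscillation of $E_k$ on $I_k$ is therefore at most $2C\ell$. At $s=s_*$ we conclude that
\[
e_k\cdot E_k\le-\frac{|E_k|}{\sqrt2}+C',\qquad |E_{k+1}-E_k-e_k|\le\frac1{10}+\delta+\frac14\le\frac9{20}.
\]
The second inequality uses $(*)$, (P1) and $\dot\Gamma\in\mathbb D$. Hence
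\[
|E_{k+1}|^2\le|E_k|^2-2\Bigl(\frac1{\sqrt2}-\frac9{20}\Bigr)|E_k|+C'',
\]
and $E_k(s_*)$ is bounded. Since $G_s\to G$ as $s\to0$, this proves (c). If $G\in\fC$, then $G_{s_*}\in\fC$.

\emph{Step 4: proof of (d).} For fixed $T$, the cost $J(T,0)$ is continuous on $\fU$, by Lemma~\ref{L:weak}. Let $D'$ be an open disc with rational center and radius that meets $\mathbb D$, and let $k\in\mathbb N$. The games for which $J(T,0)/T\in D'$ for some $T>k$ form an open set. By (c) with $\Gamma$ linear, this set is dense in $\fU$, and its trace on $\fC$ is dense in $\fU\cap\fC$. Both spaces are Baire spaces. Intersecting over $D'$ and $k$ gives (d) for $x=0$. The case of general $x$ follows because $\partial_xJ$ is bounded uniformly in $T$.
\end{proof}

\begin{remark}
By Theorems~\ref{T:equal} and~\ref{T:main}, the eigenvalues describe the long-horizon equilibrium costs of all common-cost games if and only if $\theta_1=\theta_2$. Taking $e_*=(3,3)$ replaces (b) by $\liminf J_i/T\ge\lambda_i+\varkappa$. So the eigenvalues are neither upper nor lower bounds.
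\end{remark}

\begin{remark}
The construction is qualitative. It gives no explicit lower bound for $\varkappa$, for the radius of $\mathbb D$, or for the size of $\fU$. Uniqueness in the ergodic game is asserted among stationary Markov pairs only. Uniqueness for finite horizons holds among all admissible pairs.
\end{remark}

\appendix
\section{Estimates for the coupled equations}
We have $\partial_xP_t=e^{-t}P_t\partial_x$ and $\|\partial_x^kP_tf\|\le Ct^{-k/2}\|f\|$ for $k=1,2$. Solutions of \eqref{gen} are understood in the sense of
\begin{equation}\label{duh}
w(t)=P_tw(0)+\int_0^tP_{t-r}F(\cdot,w'(r))\,dr,
\end{equation}
with $w'$ continuous, and bounded on finite time intervals. The first lemma uses Kruzhkov's device of doubling the space variable.

\begin{lemma}\label{L:evol}
If $w'(0)\in\X$ and $\|w'(0)\|\le K$, then \eqref{gen} has a unique solution for all $t\ge0$. It is classical for $t>0$, and $\sup_t\|w'(t)\|\le C(K)$.
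\end{lemma}

\begin{proof}
Contraction in the differentiated form of \eqref{duh} gives a unique local solution. It continues as long as $w'$ is bounded, and it is classical by interior parabolic regularity. By \eqref{struct}, each component satisfies
\[
\partial_tw=\cA w+\vartheta(w')^2+\beta w'+f,\qquad |\beta|,|f|\le K .
\]
Let $\omega(0)=0$ and $\omega'(r)=K+Ae^{-(K+1)r}$. For $A=A(K)$ large,
\[
2\omega''+(2K-r)\omega'+2K\le0\qquad(r\ge0).
\]
On $\{x>y\}$ put $Z=w(t,x)-w(t,y)-\omega(x-y)$. The quadratic terms contribute
\[
\vartheta\bigl(w'(x)+w'(y)\bigr)(Z_x+Z_y).
\]
Hence
\[
\partial_tZ\le\Delta Z+(\beta_1-x)Z_x+(\beta_2-y)Z_y,
\]
with $\beta_1,\beta_2$ bounded on compact time intervals of existence. The function $Z$ has linear growth, and $Z\le0$ for $t=0$ and for $x=y$. The maximum principle gives $Z\le0$. The same argument applies to $-w$. So $|w'|\le K+A$.
\end{proof}

\begin{lemma}\label{L:stat}
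Let $p:\R\to\R$ be locally absolutely continuous and satisfy
\[
|p'-xp+\vartheta p^2-\lambda|\le K(1+|p|)\quad\text{a.e.},\qquad 0\le\vartheta\le K .
\]
Suppose either that $p$ is bounded, or that $\vartheta>0$, $|\lambda|\le K$ and $\exp(\vartheta\int_0^xp)$ has polynomial growth. Then $|\lambda|\le K$ and $|p(x)|\le C(K)/(1+|x|)$.
\end{lemma}

\begin{proof}
Write $p'=(x-\beta-\vartheta p)p+\lambda-f$ with $|\beta|,|f|\le K$. If $p$ is bounded, multiply by the positive integrating factor and integrate over $\R$. This shows that $\lambda$ is an average of $f$, so $|\lambda|\le K$.

Let $0<\iota\le1$ and $x\ge2K+(2K+1)/\iota$. Then $p'>0$ near the level $\iota$ and $p'<0$ near the level $-\iota$. So if $|p(x)|\ge\iota$, this remains true to the right of $x$. For bounded $p$ it would follow that $p'\to\pm\infty$, which is impossible. Under the second hypothesis take $\iota=1$. The inequality $p\ge1$ would contradict polynomial growth. The inequality $p\le-1$ would give $p'\le-\vartheta p^2$, and hence blow-up.

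The hypotheses are invariant under $p(x)\mapsto-p(-x)$. So $p$ is bounded in both cases, and $|p(x)|\le(2K+1)/(|x|-2K)$ for $|x|\ge4K+1$. On the remaining interval $p'\le C(1+|p|)$. Gronwall's inequality from the left endpoint bounds $p$ above, and the symmetry bounds it below.
\end{proof}

For a bounded function $f$ put $\|f\|_*=\sup|\int_If|$, the supremum being over intervals $I$ of length at most one. Consider pairs $(F,q)$ in which $q\in\X$, and $F(x,p,s)$ is $C^2$ in $(p,s)\in\R^2\times[-1,1]$ and satisfies the assumptions of \eqref{gen} for each $s$. We write $(F^k,q^k)\rightharpoonup(F,q)$ if the following two conditions hold.
\begin{itemize}
\item The constants in \eqref{struct}, the norms $\|q^k\|$, and the $(p,s)$-derivatives of $F^k$ and $F$ up to order two on bounded sets of $p$, are bounded uniformly in $k,x,s$.
\item $\|q^k-q\|_*\to0$, and $\|F^k(\cdot,p,s)-F(\cdot,p,s)\|_*\to0$ for each $(p,s)$.
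\end{itemize}
For the solution with $w'(0)=p$, put $\cJ_t(p,s)=w(t,0)-w(0,0)$.

\begin{lemma}\label{L:weak}
Let $(F^k,q^k)\rightharpoonup(F,q)$ and $t>0$.
\begin{itemize}
\item[(a)] The maps $(p,s)\mapsto\cT_t^k(q^k+p,s)$ converge to $\cT_t(q+p,s)$, together with their first derivatives, uniformly on bounded sets. The same holds with $q^k$ and $q$ replaced by $0$.
\item[(b)] On bounded sets, $\cJ_t$ is Lipschitz and $\cJ_t^k\to\cJ_t$ uniformly.
\item[(c)] Every sequence of stationary pairs of the $F^k(\cdot,\cdot,0)$ has a subsequence that converges in $\X\times\R^2$ to a stationary pair of $F(\cdot,\cdot,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the uniform $C^2$ bounds and difference quotients, $F^k-F$ and its first $(p,s)$-derivatives tend to zero in $\|\cdot\|_*$, uniformly for bounded $(p,s)$. This remains true if $p$ is replaced by a function from a bounded, uniformly equicontinuous family, and if the result is multiplied by another such function. To see this, freeze these functions on short intervals. Integration by parts against the Gaussian kernel gives, for $t>0$,
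\begin{equation}\label{smooth}
\|P_tf\|+\|\partial_xP_tf\|\le C_t\|f\|_* .
\end{equation}

Let $p^k(t)$ and $p(t)$ be the solutions in (a). They are uniformly bounded by Lemma~\ref{L:evol}. By \eqref{duh} and the kernel estimates, $p(r)$ is uniformly H\"older continuous for each $r>0$. Let $e_k(t)$ be the supremum of $\|p^k(t)-p(t)\|$ over a bounded set of data. Write
\[
F^k(p^k)-F(p)=[F^k(p^k)-F^k(p)]+[F^k(p)-F(p)].
\]
Then
\[
e_k(t)\le\epsilon_k(t)+C\int_0^t(t-r)^{-1/2}e_k(r)\,dr .
\]
The $\epsilon_k$ are uniformly bounded on finite intervals. By \eqref{smooth} and dominated convergence, $\epsilon_k(t)\to0$ for each $t>0$. By Fatou's lemma, $\limsup_ke_k$ satisfies the same inequality without $\epsilon_k$, so it vanishes for $t>0$.

The solution maps are $C^1$ by the implicit function theorem, and their derivatives solve the linearized integral equations. For unit initial variations these solutions are bounded on finite time intervals and uniformly H\"older continuous at each positive time. The same argument now applies to them. The only new term comes from $DF^k(p^k)-DF^k(p)$, and it is $O(e_k(r))$. This proves (a). Part (b) follows by evaluating \eqref{duh} at $x=0$.

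By Lemma~\ref{L:stat} and \eqref{stat}, the stationary pairs in (c) are bounded, locally equi-Lipschitz and uniformly small at infinity. So a subsequence converges uniformly, and the limit satisfies the integrated form of \eqref{stat}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS} Arapostathis, A., Biswas, A. and Saha, S.: Strict monotonicity of principal eigenvalues of elliptic operators in $\R^d$ and risk-sensitive control, \emph{J. Math. Pures Appl.}, 124, 169--219, (2019).

\bibitem{AB} Arapostathis, A. and Borkar, V. S.: On the relative value iteration with a risk-sensitive criterion, \emph{Banach Center Publ.}, 122, 9--24, (2020).

\bibitem{BG} Borkar, V. S. and Ghosh, M. K.: Stochastic differential games: occupation measure based approach, \emph{J. Optim. Theory Appl.}, 73, 359--385, (1992). Erratum, ibid., 88, 251--252, (1996).

\bibitem{BS} Bressan, A. and Shen, W.: Semi-cooperative strategies for differential games, \emph{Internat. J. Game Theory}, 32, 561--593, (2004).

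\bibitem{Ci} Cirant, M.: On the existence of oscillating solutions in non-monotone mean-field games, \emph{J. Differential Equations}, 266, 8067--8093, (2019).

\bibitem{Cr} Crum, M. M.: Associated Sturm--Liouville systems, \emph{Quart. J. Math. Oxford}, 6, 121--127, (1955).

\bibitem{DM} Dana, R.-A. and Montrucchio, L.: Dynamic complexity in duopoly games, \emph{J. Econom. Theory}, 40, 40--56, (1986).

\bibitem{EH} El-Karoui, N. and Hamad\`ene, S.: BSDEs and risk-sensitive control, zero-sum and nonzero-sum game problems of stochastic functional differential equations, \emph{Stochastic Process. Appl.}, 107, 145--169, (2003).

\bibitem{FP} Fiedler, B. and Pol\'a\v cik, P.: Complicated dynamics of scalar reaction diffusion equations with a nonlocal term, \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115, 167--192, (1990).

\bibitem{FM} Fleming, W. H. and McEneaney, W. M.: Risk-sensitive control on an infinite time horizon, \emph{SIAM J. Control Optim.}, 33, 1881--1915, (1995).

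\bibitem{GKPP} Ghosh, M. K., Kumar, K. S., Pal, C. and Pradhan, S.: Nonzero-sum risk-sensitive stochastic differential games: a multi-parameter eigenvalue problem approach, arXiv:2206.12067, (2022).

\bibitem{HSW} Hamad\`ene, S., Shi, H. and Wu, Z.: Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games, arXiv:2610.37141, (2026).

\bibitem{IS} Ichihara, N. and Sheu, S.-J.: Large time behavior of solutions of Hamilton--Jacobi--Bellman equations with quadratic nonlinearity in gradients, \emph{SIAM J. Math. Anal.}, 45, 279--306, (2013).

\bibitem{Ma} Masoero, M.: On the long time convergence of potential MFG, \emph{NoDEA Nonlinear Differential Equations Appl.}, 26, (2019).

\bibitem{Na} Nagai, H.: Bellman equations of risk-sensitive control, \emph{SIAM J. Control Optim.}, 34, 74--101, (1996).

\bibitem{Po} Pol\'a\v cik, P.: High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, \emph{J. Differential Equations}, 119, 24--53, (1995).

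\bibitem{PR} Prizzi, M. and Rybakowski, K. P.: Complicated dynamics of parabolic equations with simple gradient dependence, \emph{Trans. Amer. Math. Soc.}, 350, 3119--3130, (1998).

\bibitem{RZ} Renault, J. and Ziliotto, B.: Limit equilibrium payoffs in stochastic games, \emph{Math. Oper. Res.}, 45, 889--895, (2020).

\bibitem{Ru} Ruelle, D.: Historical behaviour in smooth dynamical systems, in \emph{Global Analysis of Dynamical Systems}, Inst. Phys., Bristol, 63--66, (2001).

\bibitem{So} Sorin, S.: Asymptotic properties of a non-zero sum stochastic game, \emph{Internat. J. Game Theory}, 15, 101--107, (1986).

\bibitem{Va} Vakulenko, S. A.: Dissipative systems generating any structurally stable chaos, \emph{Adv. Differential Equations}, 5, 1139--1178, (2000).

\bibitem{Wa} Wang, S.: Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762, (2026).

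\bibitem{WSE} Weeren, A. J. T. M., Schumacher, J. M. and Engwerda, J. C.: Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games, \emph{J. Optim. Theory Appl.}, 101, 693--722, (1999).

\end{thebibliography}
\end{document}
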